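\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\hg}{\hat{\gamma}}

\begin{document}
\title{Optimal convergence rates from weak Poincar\'e inequalities with
application to the comparison of Markov chains}
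\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best rate of convergence that a weak Poincar\'e inequality
guarantees for a reversible Markov chain. The standard bound turns out not to
be optimal: for $\beta(s)=e^{-s}$ it gives $\exp(-\sqrt{2n})$, whereas the
optimal rate is $\exp(-\sqrt{8n/3})$, up to factors $1+o(1)$ in the exponents.
We find the optimal exponent for every positive $\beta$ that decays faster than
polynomially, by means of a non-asymptotic bound on spectral projections and
matching birth--death chains. We then ask whether an ordering of Dirichlet
forms orders the actual subgeometric rates, as it orders spectral gaps. It does
so only up to a power. The chain with the larger form converges at least at the
rate of the other raised to the power $\tanh 1\approx0.76$, and this power
cannot be improved, even under Peskun ordering. In particular, a
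pseudo-marginal chain can converge faster than its marginal chain along a
sequence of times, and we find exactly by how much.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Much of what is known about the relative merits of Markov chain Monte Carlo
algorithms comes from comparing Dirichlet forms. For a positive reversible
chain with a spectral gap, nothing is lost in doing so. The best constant in
the Poincar\'e inequality determines the geometric rate, and a chain with a
larger Dirichlet form has a larger gap and smaller asymptotic variances
\cite{Peskun,CPS,Tierney}.

When there is no gap, the corresponding tool is the weak Poincar\'e inequality
of R\"ockner and Wang \cite{RW}. Andrieu, Lee, Power and Wang \cite{ALPW}
developed it into a comparison theory for Markov chains and applied it to
pseudo-marginal algorithms \cite{AR}. Their Theorem~8 converts the function
$\beta$ in the inequality into a rate, and this conversion is the one used in
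later work \cite{ALPW2,GRW,Qin,AP}. They show that it is the best possible for
polynomial and polylogarithmic $\beta$. For stretched exponential $\beta$ their
converse recovers $\beta$ only up to a rescaling of its argument, which leaves
the rate undetermined up to a power \cite[Remark~25]{ALPW}. Similarly, an
ordering of Dirichlet forms is known to order the resulting \emph{bounds}
\cite[Theorem~14]{ALPW2}, but this does not order the rates themselves.

We ask how much a Dirichlet form really says about a subgeometric rate. Our
first answer is that a weak Poincar\'e inequality for $P^2$, with $P$
reversible, gives the rate $\exp\{-(1-o(1))I(n)\}$, where
\[
I(n)=\inf_{\lambda>0}\left\{\lambda n-\int_0^1
\log\beta\Big(\frac{1-y^2}{\lambda}\Big)\,\dif y\right\}.
\]
No regularity of $\beta$ is needed, and the exponent is optimal whenever
$\beta$ decays faster than polynomially. For stretched exponential $\beta$ this
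raises the bound of \cite{ALPW} to a power greater than one. Our second answer
is that if the Dirichlet form of $P_2$ is at least $c$ times that of $P_1$,
then $P_2$ converges at least at the rate of $P_1$ raised to the power
$\tanh c$. This exponent is also optimal.

Two lines of earlier work are close to ours. Defaveri, Barkai and Kessler
\cite{DBK} computed, by WKB asymptotics, the relaxation of a one-dimensional
diffusion in the potential $|x|^\alpha$, $0<\alpha<1$. Their constant agrees
with $I$, and our extremal chains are discrete versions of such diffusions.
What is new here is that no reversible chain with the same $\beta$ is slower.
For worst-case mixing times of finite chains, Kozma \cite{Kozma}, Ding and
Peres \cite{DP} and Hermon \cite{Hermon} showed that spectral profile bounds
and bounded changes of conductances can lose unbounded factors in time. Those
results concern other norms, and orders of magnitude instead of exact exponents.

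Section~\ref{sec:rates} establishes the optimal rate and shows that
reversibility is needed for it. Section~\ref{sec:comp} contains the comparison
theorem. In Section~\ref{sec:pm} we turn to pseudo-marginal chains, which
provide the examples showing that the comparison theorem is sharp. The upper
bounds are proved where they are stated, and the constructions are deferred to
the appendices.

\subsection{Notation}

We work on a probability space $(\E,\mathcal F,\mu)$.
\begin{itemize}
\item $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ are the usual norms and
inner product, for $\mu$ or $\mu\otimes\mu$ according to context.
$\mathrm L^2_0(\mu)$ is the space of centred square-integrable functions.
\item $\|f\|_\osc:=\operatorname{ess\,sup}f-\operatorname{ess\,inf}f$ and
$\calB:=\{f\in\mathrm L_0^2(\mu):\|f\|_\osc\le1\}$.
\item The Dirichlet form of $T$ is $\calE(T,f):=\langle(\Id-T)f,f\rangle$. A
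reversible kernel $T$ is \emph{positive} if $\langle Tf,f\rangle\ge0$ for all $f$.
\item For a $\mu$-invariant kernel $P$ and a $\mu$-reversible kernel $T$, the
\emph{rates} in discrete and continuous time are
\[
\gamma_P(n):=\sup_{f\in\calB}\|P^nf\|_2^2,\qquad
\hg_T(t):=\sup_{f\in\calB}\langle f,e^{-t(\Id-T)}f\rangle .
\]
We call $P$ \emph{subgeometric} if $\gamma_P(n)\to0$ and
$\log\gamma_P(n)=o(n)$.
\item Signed powers are written $x^{[a]}:=|x|^a\,\sgn(x)$, with $0^{[a]}:=0$.
If $\|g\|_2=1$, then $\Ent(g^2):=\int g^2\log g^2$.
\item ``Increasing'' and ``decreasing'' are meant in the wide sense.
\end{itemize}

\section{Rates from weak Poincar\'e inequalities}\label{sec:rates}

\subsection{Reversible chains}

\subsubsection{Definitions and main result}

\begin{defn}\label{def:wpi}
Let $\beta:(0,\infty)\to(0,1]$ decrease to $0$. A $\mu$-reversible kernel $T$
satisfies a \emph{weak Poincar\'e inequality with function $\beta$}, or
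$\beta$-WPI, if for all bounded $f$ and all $s>0$,
\[
\Var_\mu(f)\le s\,\calE(T,f)+\beta(s)\|f\|_\osc^2 .
\]
With $\ell:=-\log\beta$, we set
\begin{gather*}
J(\lambda):=\int_0^1\ell\Big(\frac{1-y^2}{\lambda}\Big)\dif y,\\
I(t):=\inf_{\lambda>0}\{\lambda t+J(\lambda)\},\qquad
I_0(t):=\inf_{\lambda>0}\{\lambda t+\ell(1/\lambda)\}.
\end{gather*}
\end{defn}

The function $J$ is finite and decreasing, and diverges at $0$. Hence $I$ is
nonnegative, increasing and concave, with $I(t)\to\infty$ and $I(t)=o(t)$. It
will be enough to work in continuous time, since $x\le e^{x-1}$ and the
spectral theorem give, for reversible $P$,
\begin{equation}\label{eq:disc}
\gamma_P(n)\le\hg_{P^2}(n),\qquad\text{and}\qquad
\gamma_P(n)\le\hg_P(2n)\ \text{ if $P$ is positive.}
\end{equation}

\begin{thm}\label{thm:main}
Let $T$ be reversible and satisfy a $\beta$-WPI. Let $\delta\in(0,1)$,
$\rho:=1-\delta$ and $k\in\{1,2,\dots\}$. Then for all $t>0$,
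\begin{equation}\label{eq:main}
\hg_T(t)\le2\,(2/\delta)^{2k+2}\exp\big\{-(1-\rho^k)\,I(\rho^3t)\big\}.
\end{equation}
In particular, there is a universal constant $C$ such that, whenever $I(t)\ge3$,
\[
\hg_T(t)\le\exp\big\{-I(t)+C\sqrt{I(t)}\,\log I(t)\big\}.
\]
\end{thm}

By \eqref{eq:disc}, a reversible $P$ has $\gamma_P(n)\le e^{-(1-o(1))I(n)}$ if
$P^2$ satisfies a $\beta$-WPI. If $P$ is positive and itself satisfies a
$\beta$-WPI, the same holds with $I(2n)$.

\begin{rem}\label{rem:old}
The bound of \cite[Theorem~8]{ALPW} states that if $P^*P$ satisfies a
$\beta$-WPI, then $\gamma_P(n)\le F^{-1}(n)$, where
\[
F(x):=\int_x^{1/4}\frac{\dif v}{K^*(v)},\qquad
K^*(v):=\sup_{s>0}\frac{v-\beta(s)}{s}.
\]
Its proof follows the $\mathrm L^2$ norm only. We shall use a range of
$\mathrm L^p$ norms. Our bound carries a lower-order error in the exponent, so
for polynomial $\beta$ the bound $F^{-1}$ remains preferable.
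\end{rem}

Powers of a centred function need not be centred. We avoid this difficulty by
running two independent copies of the chain. Write $L:=\Id-T$, and on
$(\E^2,\mu\otimes\mu)$ let
\[
\LL:=L\otimes\Id+\Id\otimes L,\qquad\calD(g):=\langle\LL g,g\rangle .
\]
Thus $\calD$ is twice the Dirichlet form of the reversible kernel
$(T\otimes\Id+\Id\otimes T)/2$. Call $g$ \emph{antisymmetric} if
$g(x,y)=-g(y,x)$. Such functions are centred, and they are preserved by $\LL$
and by composition with odd maps.

We use two classical inequalities. The first is the Efron--Stein inequality,
which for antisymmetric $g$ reads
\begin{equation}\label{eq:ES}
\|g\|_2^2\le\int\Var_\mu(g(\cdot,y))\,\mu(\dif y)
+\int\Var_\mu(g(x,\cdot))\,\mu(\dif x).
\end{equation}
The second is the Stroock--Varopoulos inequality. Let $p=1/\theta>1$, and let
$G$ be bounded, or only square-integrable if $p\le2$. Then
\begin{equation}\label{eq:SV}
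\langle\LL G,G^{[p-1]}\rangle\ge4\theta(1-\theta)\,\calD(G^{[p/2]}).
\end{equation}
This is the integrated form of
$(a-b)(a^{[p-1]}-b^{[p-1]})\ge4\theta(1-\theta)(a^{[p/2]}-b^{[p/2]})^2$, which
is the Cauchy--Schwarz inequality for $\int_b^a|x|^{p/2-1}\dif x$.

The theorem rests on the following bound for the bottom of the spectrum.

\begin{prop}\label{prop:spec}
In the setting of Theorem~\ref{thm:main}, let $\nu_f$ be the spectral measure
of $L$ associated with $f\in\calB$. Then for all $\lambda>0$,
\[
\nu_f([0,\lambda))\le4\,(2/\delta)^{2k+1}
\exp\big\{-(1-\rho^k)J(\lambda/\rho^2)\big\}.
\]
\end{prop}

\begin{proof}
Fix $\lambda'<\lambda$ and let
$\varphi:=\mathbb I_{[0,\lambda']}(L)f\in\mathrm L_0^2(\mu)$. It suffices to
bound $\|\varphi\|_2^2$, and we may assume $\varphi\neq0$. We run the semigroup
backwards: for $t\ge0$ let
\[
G_t(x,y):=e^{-\lambda t}\big\{e^{tL}\varphi(x)-e^{tL}\varphi(y)\big\}.
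\]
Then $G_t$ is antisymmetric, $\partial_tG_t=(\LL-\lambda)G_t$, and
$\|G_t\|_2\le e^{-(\lambda-\lambda')t}\|G_0\|_2$. For $0\le j\le k$ put
\[
y_j:=\sqrt{1-\rho^j},\qquad p_j:=\frac2{1+y_j}\in(1,2],\qquad
s_j:=\frac{\rho^{j+1}}\lambda,\qquad A_j:=\max_{t\ge0}\|G_t\|_{p_j}.
\]
The maxima are attained because $\|G_t\|_{p_j}\le\|G_t\|_2\to0$. Also
$A_0^2=2\|\varphi\|_2^2$.

Fix $j\ge1$, write $p=p_j$ and $q=p_{j-1}>p$, and let $G=G_t$ attain $A_j$. The
right derivative of $\|G_t\|_p^p$ at this time is nonpositive, so
$\langle\LL G,G^{[p-1]}\rangle\le\lambda\|G\|_p^p$. Let
$g:=G^{[p/2]}/\|G\|_p^{p/2}$, so that $\|g\|_2=1$. For $\theta=1/p$ we have
$4\theta(1-\theta)=\rho^j$, and \eqref{eq:SV} gives $s_j\calD(g)\le\rho$.

Let $R:=\{\delta/(16\beta(s_j))\}^{1/2}$ and $g_R:=(g\wedge R)\vee(-R)$. This
function is antisymmetric and $\calD(g_R)\le\calD(g)$. By \eqref{eq:ES} and the
WPI in each variable,
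\[
\int_{|g|\le R}g^2\le\|g_R\|_2^2\le s_j\calD(g)+8\beta(s_j)R^2\le1-\delta/2 .
\]
Hence $\int_{|g|>R}g^2\ge\delta/2$, and
\[
\|G\|_q^q/\|G\|_p^q=\int|g|^{2q/p}\ge(\delta/2)\,R^{2q/p-2}.
\]
Since $\|G\|_q\le A_{j-1}$ and $2/p-2/q=y_j-y_{j-1}$, it follows that
\begin{equation}\label{eq:step}
A_j^2\le(2/\delta)^2\,\big(16\beta(s_j)/\delta\big)^{y_j-y_{j-1}}A_{j-1}^2 .
\end{equation}

As $\varphi$ is centred and $\|f\|_\osc\le1$,
\[
\|\varphi\|_2^2=\langle\varphi,f\rangle\le\tfrac12\|\varphi\|_1
\le\tfrac12\|G_0\|_1\le\tfrac12A_k .
\]
We square this, apply \eqref{eq:step} for $j=k,\dots,1$ and divide by
$\|\varphi\|_2^2$, obtaining
\[
\|\varphi\|_2^2\le4\,(2/\delta)^{2k+1}
\exp\Big\{-\sum_{j=1}^k(y_j-y_{j-1})\,\ell(s_j)\Big\}.
\]
On $[y_{j-1},y_j]$ we have $s_j\ge\rho^2(1-y^2)/\lambda$. The sum is therefore
at least $\int_0^{y_k}\ell(\rho^2(1-y^2)/\lambda)\,\dif y$. The integrand is
decreasing, so this is at least $y_kJ(\lambda/\rho^2)$. Finally,
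$y_k\ge1-\rho^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $f\in\calB$,
\[
\langle f,e^{-tL}f\rangle
=\int_0^\infty te^{-\delta t\lambda}\,e^{-\rho t\lambda}\,
\nu_f([0,\lambda))\,\dif\lambda .
\]
Since $\rho t\lambda+J(\lambda/\rho^2)\ge I(\rho^3t)$,
Proposition~\ref{prop:spec} yields \eqref{eq:main}. For the second claim write
$I=I(t)$, and take $\delta=I^{-1/2}\log I$ and $k=\lceil\sqrt I\,\rceil$. Then
$\rho^k\le1/I$, and $I(\rho^3t)\ge(1-3\delta)I$ by concavity.
\end{proof}

\subsubsection{Examples of $\beta$ and $I$}

\begin{example}\label{ex:stretched}
Let $\beta(s)=\exp(-s^\eta)$ with $\eta>0$, and put $\zeta:=\eta/(1+\eta)$. In
Remark~\ref{rem:old} we have $K^*(v)\sim v(\log1/v)^{-1/\eta}$ as $v\to0$, so
$-\log F^{-1}(n)\sim(n/\zeta)^\zeta$. On the other hand,
$J(\lambda)=\lambda^{-\eta}\int_0^1(1-y^2)^\eta\dif y$, which gives
\[
I(n)=\Big\{(1+\eta)\int_0^1(1-y^2)^\eta\,\dif y\Big\}^{1/(1+\eta)}
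(n/\zeta)^\zeta .
\]
The factor in braces exceeds $1$ because $1-y^2>1-y$ on $(0,1)$. For $\eta=1$,
\[
-\log F^{-1}(n)\sim\sqrt{2n},\qquad I(n)=\sqrt{8n/3},\qquad I_0(n)=\sqrt{4n}.
\]
\end{example}

\begin{example}\label{ex:tanh}
Fix $\Lambda,t,\tau>0$, and evaluate $J$ and $I$ at
$\ell(s)=(\Lambda-t/s)_+$. With $x:=\lambda t/\Lambda$,
\[
\lambda\tau t+J(\lambda)
=\Lambda\max_{0\le y<1}\{y+x(\tau-\operatorname{artanh}y)\}
\ge\Lambda\tanh\tau,
\]
with equality when $x=1/\cosh^2\tau$. Thus $I(\tau t)=\Lambda\tanh\tau$. A
general $\ell$ satisfies $\ell(s)\ge(I_0(t)-t/s)_+$, and therefore
\begin{equation}\label{eq:II0}
\tanh(1)\,I_0(t)\le I(t)\le I_0(t).
\end{equation}
\end{example}

\subsubsection{Optimality}

\begin{thm}\label{thm:opt}
Let $\beta$ be as in Definition~\ref{def:wpi} and let $\epsilon\in(0,1/2]$.
There are a probability $\mu$ on $\mathbb Z$ and irreducible $\mu$-reversible
kernels $B$ and $S$, with all holding probabilities at least $1-\epsilon$, such
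that
\begin{enumerate}
\item $\calE(B,f)\ge\calE(S,f)$ for all $f$, and both kernels satisfy a
$\beta$-WPI;
\item $\gamma_B(n)\ge n^{-C}\exp\{-(1+3\epsilon)I(2n)\}$ for some $C$ and all
large $n$;
\item $\hg_S(t)\le t\exp\{-I_0(t)\}$ for all $t\ge1$.
\end{enumerate}
\end{thm}

Suppose that $\beta$ decays faster than every polynomial. Then
$I(t)/\log t\to\infty$, by \eqref{eq:II0} and the bound
$I_0(t)\ge\sqrt t\wedge\ell(\sqrt t)$. The factor $n^{-C}$ is then negligible,
and $I$ cannot be replaced in Theorem~\ref{thm:main} by any larger multiple of
$I$. The same is true when the WPI is assumed for $P^2$. Indeed
$\calE(B^2,f)\ge2(1-\epsilon)\calE(B,f)$, so it suffices to apply
Theorem~\ref{thm:opt} to $s\mapsto\beta(s/(2-2\epsilon))$.

\begin{rem}
The kernel $S$ illustrates the opposite extreme. If $\beta$ is the smallest
function for which $T$ satisfies a WPI, then
\[
\beta(s)=\sup_{f\in\calB}\int(1-s\lambda)\,\nu_f(\dif\lambda)
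\le e^{t/s}\hg_T(t),
\]
that is, $\hg_T(t)\ge e^{-I_0(t)}$. This is a form of the converse results in
\cite[Theorem~2.3]{RW} and \cite[Proposition~24]{ALPW}. So $-\log\hg_T$ lies
between $(1-o(1))I$ and $I_0$.
\end{rem}

\subsection{Non-reversible chains}

Reversibility is responsible for the gain in Example~\ref{ex:stretched}.
Without it, the exponent given by \cite[Theorem~8]{ALPW} is attained.

\begin{prop}\label{prop:nonrev}
Let $\eta>0$ and $\zeta=\eta/(1+\eta)$. There is a kernel $P$ such that $P^*P$
satisfies a $\beta$-WPI with $-\log\beta(s)\sim s^\eta$, and
$\gamma_P(n)\ge\exp\{-(1+o(1))(n/\zeta)^\zeta\}$.
\end{prop}

\section{Comparing rates of convergence}\label{sec:comp}

Take $\beta(s)=e^{-s}$ and a small $\epsilon$ in Theorem~\ref{thm:opt}. Then $B$
has a larger Dirichlet form than $S$, and yet
$\gamma_B(n)\ge\gamma_S(n)^{0.82}$ for all large $n$, since
$\sqrt{2/3}<0.82$. Dirichlet forms therefore do not order subgeometric rates.
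In this section we bound the possible loss. Example~\ref{ex:tanh} suggests the
exponent, and a direct argument gives it with no error term. With
pseudo-marginal chains in mind, we allow $T_1$ to live on a larger space.

\begin{thm}\label{thm:comp}
For $i=1,2$ let $T_i$ be reversible on $(\E_i,\mu_i)$. Let
$\varpi:\E_1\to\E_2$ be a measurable map sending $\mu_1$ to $\mu_2$, for
instance the identity. Assume that for some $c>0$,
\begin{equation}\label{eq:order}
\calE(T_2,f)\ge c\,\calE(T_1,f\circ\varpi),\qquad f\in\mathrm L^2(\mu_2).
\end{equation}
Then for all $t,u>0$,
\[
\hg_{T_2}(u)\le\tfrac12\big(16\,\hg_{T_1}(t)\big)^{\tanh(cu/t)} .
\]
\end{thm}

The proof adapts the two classical steps linking logarithmic Sobolev
inequalities with hypercontractivity: complex interpolation
\cite[Section~2.2]{Davies} and Gross's varying exponent \cite{Gross}. Here the
entropy has the opposite sign, and the exponent decreases with time.

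\begin{proof}
Let $\LL_i,\calD_i$ be the two-copy objects for $T_i$, and put
$\Lambda:=-\log(16\hg_{T_1}(t))$. We first show that every bounded antisymmetric
$g$ on $\E_1^2$ with $\|g\|_2=1$ satisfies
\begin{equation}\label{eq:ent}
\Ent(g^2)+t\,\calD_1(g)\ge\Lambda .
\end{equation}
If $G$ is real and antisymmetric with $|G|\le1$, then \eqref{eq:ES} gives
$\|e^{-t\LL_1/2}G\|_2^2\le8\hg_{T_1}(t)$. For complex $G$ the bound is
therefore $e^{-\Lambda}$. The function
\[
\phi(z):=\big\langle e^{-zt\LL_1/2}g^{[1-z]},g\big\rangle
\]
is analytic for $\operatorname{Re}z<1$, and bounded and continuous for
$0\le\operatorname{Re}z\le1$. Since $e^{-\mathrm iy\LL_1}$ is unitary for real
$y$, we have $|\phi|\le1$ on $\operatorname{Re}z=0$ and
$|\phi|\le e^{-\Lambda/2}$ on $\operatorname{Re}z=1$. By the three lines
theorem, $\phi(x)\le e^{-x\Lambda/2}$ on $[0,1]$. As $\phi(0)=1$, this gives
$\phi'(0)\le-\Lambda/2$, which is \eqref{eq:ent}.

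Now let $g$ be bounded and antisymmetric on $\E_2^2$ with $\|g\|_2=1$. We apply
\eqref{eq:ent} to $g(\varpi(\cdot),\varpi(\cdot))$ and use \eqref{eq:order} in
each variable, to get
\begin{equation}\label{eq:ent2}
\Ent(g^2)+(t/c)\,\calD_2(g)\ge\Lambda .
\end{equation}
Let $0\ne f\in\calB$ be a function on $\E_2$. Put $G_0(x,y):=f(x)-f(y)$, and for
$0\le v\le u$ let
\[
G_v:=e^{-v\LL_2/2}G_0,\qquad p(v):=1+e^{2c(u-v)/t},\qquad\theta(v):=1/p(v).
\]
Then $\theta'=2\theta(1-\theta)c/t$. The map $v\mapsto G_v$ is smooth in
$\mathrm L^\infty$ and never zero. With $g:=G_v^{[p/2]}/\|G_v\|_p^{p/2}$, we
find from \eqref{eq:SV} and \eqref{eq:ent2} that
\begin{align*}
\frac{\dif}{\dif v}\log\|G_v\|_{p(v)}
&=-\theta'\,\Ent(g^2)
-\frac{\langle\LL_2G_v,G_v^{[p-1]}\rangle}{2\|G_v\|_p^p}\\
&\le-\theta'\,\Ent(g^2)-2\theta(1-\theta)\calD_2(g)\le-\theta'\Lambda .
\end{align*}
We have $p(u)=2$ and $\theta(u)-\theta(0)=\frac12\tanh(cu/t)$. Hence
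\[
2\langle f,e^{-u(\Id-T_2)}f\rangle=\|G_u\|_2^2
\le e^{-\Lambda\tanh(cu/t)}\|G_0\|_{p(0)}^2,
\]
and the result follows since $|G_0|\le1$.
\end{proof}

\begin{cor}\label{cor:disc}
Let $P_1,P_2$ be reversible. Assume either that \eqref{eq:order} holds with
$T_i=P_i^2$, or that both kernels are positive and it holds with $T_i=P_i$. If
$\Lambda_n:=-\log\gamma_{P_1}(n)<\infty$, then for all $m\ge1$,
\[
\gamma_{P_2}(m)\le10\,\gamma_{P_1}(n)^{\tanh\{cm/(\sqrt n+\sqrt{\Lambda_n})^2\}}.
\]
In particular, if $P_1$ is subgeometric, then for every $\tau>0$,
\[
\liminf_{n\to\infty}
\frac{\log\gamma_{P_2}(\lfloor\tau n\rfloor)}{\log\gamma_{P_1}(n)}
\ge\tanh(c\tau).
\]
\end{cor}

\begin{proof}
Let $Z_t$ be Poisson with mean $t:=(\sqrt n+\sqrt{\Lambda_n})^2$. With
$z=\sqrt{n/t}$, the inequality $-\log z\le1/z-1$ gives
\[
\mathbb P(Z_t\le n)\le z^{-n}e^{-t(1-z)}\le e^{-(\sqrt t-\sqrt n)^2}
=\gamma_{P_1}(n).
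\]
In the first case,
$\langle f,e^{-t(\Id-T_1)}f\rangle=\mathbb E\|P_1^{Z_t}f\|_2^2$. Since
$\|f\|_2^2\le1/4$ on $\calB$, we get $\hg_{T_1}(t)\le\frac54\gamma_{P_1}(n)$.
Now apply Theorem~\ref{thm:comp} with $u=m$, and \eqref{eq:disc}. In the second
case $\langle f,P_1^jf\rangle$ decreases in $j$, and the same argument applies
with $2t,2n,2m$ in place of $t,n,m$.
\end{proof}

\begin{rem}
The proof of \cite[Proposition~24]{ALPW} gives
$\|P_1f\|_2^2\le\|f\|_2^{2-2/n}\gamma_{P_1}(n)^{1/n}$ on $\calB$. If
$\calE(P_2^2,\cdot)\ge\calE(P_1^2,\cdot)$, the same bound holds for
$\|P_2f\|_2^2$. Iterating it $n$ times gives the exponent
$1-(1-1/n)^n\to1-1/e\approx0.632$. Corollary~\ref{cor:disc} gives
$\tanh1\approx0.762$.
\end{rem}

\begin{rem}
If $\hg_{T_1}(t)\le\epsilon/16$ with $\epsilon<1/e$, then
Theorem~\ref{thm:comp} gives $\hg_{T_2}(u)\le4\epsilon$ at time
$u=(t/2c)\log\log(1/\epsilon)$. An iterated logarithm also appears in
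\cite{Kozma,Hermon}, with the smallest stationary probability in place of
$\epsilon$.
\end{rem}

\section{Application to pseudo-marginal chains}\label{sec:pm}

Let $P$ be a Metropolis--Hastings kernel on $\mathsf X$ with target $\pi$,
proposal $q$ and acceptance ratio $\mathfrak r$. Let $Q_x$, $x\in\mathsf X$, be
laws of nonnegative weights with mean one. From $(x,w)$, the pseudo-marginal
kernel $\tilde P$ of \cite{AR} draws $y\sim q(x,\cdot)$ and $u\sim Q_y$, and
moves to $(y,u)$ with probability $1\wedge\{\mathfrak r(x,y)u/w\}$. It is
reversible for $\tilde\pi(\dif x,\dif w)=\pi(\dif x)\,wQ_x(\dif w)$.

\subsection{How much can noise help?}

Noise can only reduce the right spectral gap and increase asymptotic variances
\cite{AV}. It can, however, improve a subgeometric rate.

\begin{thm}\label{thm:pm}
Let $\tau>0$. If $P$ and $\tilde P$ are positive and $\tilde P$ is
subgeometric, then
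\begin{equation}\label{eq:pm}
\liminf_{n\to\infty}
\frac{\log\gamma_P(\lfloor\tau n\rfloor)}{\log\gamma_{\tilde P}(n)}
\ge\tanh\tau .
\end{equation}
There is such a pair, irreducible on a countable space, for which equality
holds. In this example each $Q_x$ has a single nonzero atom, so that $\tilde P$
is a $\pi$-reversible kernel on $\mathsf X$, and $\tilde P(x,y)\le P(x,y)$ for
all $x\ne y$.
\end{thm}

\begin{proof}
Let $\varpi(x,w):=x$. By Jensen's inequality,
\[
\iint\{w\wedge(\mathfrak r(x,y)u)\}\,Q_x(\dif w)Q_y(\dif u)
\le1\wedge\mathfrak r(x,y),
\]
so $\calE(\tilde P,f\circ\varpi)\le\calE(P,f)$, as in \cite{AV}.
Corollary~\ref{cor:disc} gives \eqref{eq:pm}. The example is constructed in
Appendix~\ref{app:pm}.
\end{proof}

For $\tau=1$ the example has
$\gamma_{\tilde P}(n)=\gamma_P(n)^{\coth1+o(1)}$ along a sequence of times,
where $\coth1\approx1.313$, and no larger power is possible. Since $P$ dominates
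$\tilde P$ in Peskun's order, the function $\tanh$ in Corollary~\ref{cor:disc}
cannot be improved at any point, even for Peskun-ordered kernels. The example is
designed to be extremal, and is not meant as a recommendation to add noise.

\subsection{Lognormal weights}

Suppose that $\tilde P$ is positive, that the log-weights are
$N(-\sigma^2/2,\sigma^2)$, and that the marginal chain, embedded in the extended
space, has spectral gap $C_{\mathrm P}$. It is shown in
\cite[Section~4]{ALPW} that $\tilde P$ satisfies a WPI with
\[
\ell(s)\ge\frac{\big(\log(C_{\mathrm P}s)-\sigma^2/2\big)_+^2}{2\sigma^2}
+\log C_{\mathrm P}.
\]
It is deduced there that $\gamma_{\tilde P}(n)\le\epsilon^2$ once $n$ exceeds
\[
n_0:=\frac{2\sqrt H}{C_{\mathrm P}\sigma}\,e^{\sigma^2/2+\sigma\sqrt H},
\qquad H:=2\log\frac2{\epsilon^2C_{\mathrm P}} .
\]
Since $\int_0^1\log(1-y^2)\,\dif y=\log(4/e^2)$, Jensen's inequality and
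minimisation over $\lambda$ give
\[
I(t)\ge\frac{v^2+2v}{2\sigma^2}+\log C_{\mathrm P},\qquad\text{where }
ve^v=4\sigma^2C_{\mathrm P}\,t\,e^{-2-\sigma^2/2}.
\]
Use \eqref{eq:disc} and \eqref{eq:main} with $\delta$ fixed and
$k=\lceil\delta^{-1}\log H\rceil$. It then suffices that
$v^2+2v\ge\sigma^2(H+C_\delta\log H)$ at $t=2\rho^3n$, and this holds for some
$v=\sigma\sqrt H-1+o(1)$. As $\delta$ is arbitrary, $(e/16+o(1))\,n_0$
iterations suffice as $\epsilon\to0$, about a sixth of $n_0$. Part of this gain
is due to simplifications made in deriving $n_0$.

\appendix

\section{Proofs for Section~\ref{sec:rates}}\label{app:rates}

A \emph{network} consists of a positive probability $\mu$ on a countable set
and symmetric conductances $c(x,y)\ge0$ on pairs of distinct points. Its
Dirichlet form is $\sum_{\{x,y\}}c(x,y)(f(x)-f(y))^2$. If
$\sum_yc(x,y)\le\mu(x)$ for all $x$, this is the Dirichlet form of the
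reversible kernel with off-diagonal entries $c(x,y)/\mu(x)$.

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
\emph{Construction.} For $\Delta>0$ put
\[
\Delta':=\frac\Delta{1+\epsilon},\qquad r:=e^{-\Delta/2},\qquad
\kappa:=(1-r)^2,\qquad\omega:=\sqrt{\kappa/r}=2\sinh(\Delta/4).
\]
Fix $\Delta$ so small that $\omega\le1$ and $2\omega\le(1+2\epsilon)\Delta'$.
Let $\Psi(s):=\ell(s)+\log s$, $s_0:=2/(\kappa\epsilon)$, and for $j\ge1$,
\[
s_{\pm j}:=\sup\{s:\Psi(s)\le\Psi(s_0)+j\Delta'\}.
\]
The function $\Psi$ is increasing, $\Psi(e^{\Delta'}s)\ge\Psi(s)+\Delta'$ and
$\Psi(s_0)\ge0$. It follows that $s_j\to\infty$, that
$s_0\le s_j\le s_{j+1}\le e^{\Delta'}s_j$ for $j\ge1$, and that
\begin{equation}\label{eq:count}
N(s):=\#\{j\ge1:s_j<s\}\le\{\ell(s)+(\log s)_+\}/\Delta'.
\end{equation}
For $s\le s'<s_j$ we have $\ell(s)+\log s'\le\Psi(s')\le\Psi(s_0)+j\Delta'$.
Let $a>0$, $c_j:=ar^{2j}$ and $\mu_{\pm j}:=\kappa c_js_j$. Letting
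$s'\uparrow s_j$, we obtain
\begin{equation}\label{eq:mass}
\mu_j\le b_j\,\beta(s)\quad\text{for all }s<s_j,\qquad
b_j:=\kappa a\,e^{\Psi(s_0)-j(\Delta-\Delta')}.
\end{equation}
Take any $a$ so small that $\sum_{j\ge1}b_j\le1/4$, and give the remaining mass
$\mu_0\ge1/2$ to the point $0$.

Let $B$ be the birth--death chain with conductance $c_j$ on the edges
$\pm\{j-1,j\}$. Let $S$ be the star with conductance $\kappa c_j$ on the edges
$\{0,\pm j\}$. Both leave any state with probability at most
$2/(\kappa s_0)=\epsilon$.

\emph{Part 1.} Let $f\in\mathrm L^2(\mu)$ and $u_j:=r^j(f(j)-f(0))$ for
$j\ge0$. This sequence is square-summable, and the triangle inequality gives
the Hardy inequality
\[
\sum_{j\ge1}r^{2j}(f(j)-f(j-1))^2=\sum_{j\ge1}(u_j-ru_{j-1})^2
\ge\kappa\sum_{j\ge1}u_j^2 .
\]
The same holds on the negative side, so $\calE(B,f)\ge\calE(S,f)$. Moreover,
$\calE(S,f)=\sum_{j\ne0}\mu_js_j^{-1}(f(j)-f(0))^2$. Hence
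\[
\Var_\mu(f)\le\sum_{j\neq0}\mu_j(f(j)-f(0))^2
\le s\,\calE(S,f)+\|f\|_\osc^2\sum_{j\ne0:\,s_j>s}\mu_j,
\]
and the last sum is at most $\beta(s)$ by \eqref{eq:mass}.

\emph{Part 2.} Constants $C$ below do not depend on $\lambda$ or $n$. Let
$\lambda\in(0,1)$ be so small that $m:=N((1+\epsilon)/\lambda)\ge1$. If
$h(j)=r^{-j}\psi_j$, then for $j\ge1$ the inequality $Bh(j)\ge(1-\lambda)h(j)$
is equivalent to
\begin{equation}\label{eq:sub}
\psi_{j+1}+\psi_{j-1}\ge\{2+\omega^2(1-\lambda s_j)\}\psi_j .
\end{equation}
Put $V_j:=\omega^2(1-\lambda s_j)_+$ for $j\le m$ and $V_j:=-\epsilon\omega^2$
for $j>m$, so that $V_j\ge\omega^2(1-\lambda s_j)$ for all $j$. Define
$\psi_0:=0$, $\psi_1:=1$ and $\psi_{j+1}:=(2+V_j)\psi_j-\psi_{j-1}$.

For $1\le j\le m$, the ratios $z_j:=\psi_{j+1}/\psi_j$ satisfy
$z_j=2+V_j-1/z_{j-1}$, where $1/z_0:=0$. As $V_j$ is nonnegative and decreasing
in this range, induction shows that $z_j\ge1$ and that $z_j$ decreases. So the
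numbers $d_j:=1/z_j-1/z_{j-1}$ are nonnegative, with sum at most $1$, and
\[
(\log z_j)^2\le z_j+1/z_j-2=V_j+d_j .
\]
Therefore $\log\psi_{m+1}\le\sum_{j\le m}\sqrt{V_j}+\sqrt m$. By
\eqref{eq:count},
\[
2\sum_{j\le m}\sqrt{V_j}
=2\omega\int_0^1N\Big(\frac{1-y^2}\lambda\Big)\dif y
\le(1+2\epsilon)\{J(\lambda)+\log(1/\lambda)\}.
\]
For $j\ge m$, the sequence $\psi_j$ is a sinusoid of frequency
$\vartheta\in(0,\pi)$, where $2\cos\vartheta=2-\epsilon\omega^2$. Its amplitude
is at most $C\psi_{m+1}$, and the first $M>m$ with $\psi_M\le0$ satisfies
$M\le m+C$. Reset $\psi_j:=0$ for $j\ge M$. Then $\psi\ge0$, and
\eqref{eq:sub} holds for all $j\ge1$.

Extend $h$ to an odd function on $\mathbb Z$. The kernel $B$ preserves the cone
of odd functions that are nonnegative on the positive integers. Hence
$B^nh\ge(1-\lambda)^nh$ there. For $f:=\sgn/2\in\calB$,
\[
\|B^nf\|_2\|h\|_2\ge\langle f,B^nh\rangle\ge(1-\lambda)^n\mu_1 .
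\]
Since $s_M\le Cs_m\le C/\lambda$, we also have
$\|h\|_2^2=2\kappa a\sum_{j\ge1}s_j\psi_j^2\le Cm\lambda^{-1}\psi_{m+1}^2$.
Together these bounds give
\begin{equation}\label{eq:lower}
-\log\gamma_B(n)\le-2n\log(1-\lambda)+(1+2\epsilon)J(\lambda)
+C\{\log(1/\lambda)+\sqrt m\}.
\end{equation}

Let $t:=2n$. Choose $\lambda_0\ge1/t$ with $\lambda_0t+J(\lambda_0)\le I(t)+2$,
by adding $1/t$ to a near-minimiser. Then $\lambda_0\to0$, because $I(t)=o(t)$.
Take $\lambda:=\lambda_0/(1-\epsilon)\le(1+2\epsilon)\lambda_0$. We have
$J(\lambda)\le J(\lambda_0)$ and
$\epsilon\,\ell((1-\epsilon^2)/\lambda_0)\le J(\lambda_0)$. So
\eqref{eq:count} gives $m\le C\{I(t)+\log t\}$, and for large $n$ the
right-hand side of \eqref{eq:lower} is at most $(1+3\epsilon)I(t)+C\log n$.

\emph{Part 3.} We couple two continuous-time copies $X,Y$ of $S$, started
independently from $\mu$. Take a unit Poisson process of marks $(v,u)$ on
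$(0,\infty)\times(0,1)$. At time $v$, any copy at a state $j\neq0$ with
$u\le1/s_j$ moves to $0$. Independently, give each $j\ne0$ a Poisson clock of
rate $\mu_j/(\mu_0s_j)$. When it rings, any copy at $0$ moves to $j$.

Let $j^*$ be a state of largest modulus among $X_0$, $Y_0$ and the finitely
many states whose clocks ring by time $t$. It is independent of the marks. If
$X_t\ne Y_t$, then $j^*\neq0$ and no mark lies in $(0,t]\times(0,1/s_{j^*}]$,
since such a mark sends both copies to $0$. By \eqref{eq:mass},
$\mu_je^{-t/s_j}\le b_{|j|}e^{-I_0(t)}$. Thus
\[
\mathbb P(X_t\ne Y_t)
\le\sum_{j\ne0}\Big(2\mu_j+\frac{t\mu_j}{\mu_0s_j}\Big)e^{-t/s_j}
\le(1+t)e^{-I_0(t)}.
\]
The claim follows because, for $f\in\calB$,
\[
\langle f,e^{-t(\Id-S)}f\rangle
=\tfrac12\mathbb E\big[(f(X_0)-f(Y_0))(f(X_t)-f(Y_t))\big]
\le\tfrac12\mathbb P(X_t\ne Y_t).\qedhere
\]
\end{proof}

\begin{rem}\label{rem:finite}
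The mass $1-\mu_0$ can be made arbitrarily small through the choice of $a$.
Also, for a given $n$ we may delete the states $|j|>M$ and give their mass to
$0$. The proofs of part~2, for this $n$, and of part~3 are unchanged.
\end{rem}

\begin{proof}[Proof of Proposition~\ref{prop:nonrev}]
On $\{0,1,\dots\}$ let $\mu_j\propto\exp\{-(j/\zeta)^\zeta\}$ and
$h_j:=1-\mu_{j+1}/\mu_j\sim(j/\zeta)^{\zeta-1}$. The renewal chain with
$P(j,j-1)=1$ for $j\ge1$ and $P(0,j)=\mu_jh_j/\mu_0$ leaves $\mu$ invariant. We
have
\[
\calE(P^*P,f)=\|f\|_2^2-\|Pf\|_2^2=\sum_j\mu_jh_j\{f(j)-Pf(0)\}^2 .
\]
As in part~1 above, a WPI holds with $\beta(s)=\mu\{j:h_j<1/s\}$, and
$-\log\beta(s)\sim s^{\zeta/(1-\zeta)}=s^\eta$. For $f=\mathbb I_{\{0\}}$ we
have $P^nf(n)=1$ and $P^nf(n+1)=0$. Hence
$\gamma_P(n)\ge\Var_\mu(P^nf)\ge\mu_{n+1}/2$.
\end{proof}

\section{Proofs for Section~\ref{sec:pm}}\label{app:pm}

For a finite network with Dirichlet form $\mathcal C(f)=\langle Lf,f\rangle$,
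we define $\hg(t)$ with $L$ in place of $\Id-T$.

\begin{lem}\label{lem:limit}
Consider a finite connected network on $V$, a nonempty set $U\subset V$, and
$t>0$. In each of the following cases, $\hg(t)$ converges to its value for the
limit described.
\begin{enumerate}
\item The conductances are fixed, and the masses converge to a probability with
support $U$. The limit lives on $U$ and has the \emph{trace form}
$\mathcal C_U(f):=\min\{\mathcal C(g):g|_U=f\}$.
\item The masses are fixed, the edges within $U$ connect $U$, and their
conductances are multiplied by a factor tending to infinity. The limit is the
network with $U$ contracted to a point.
\end{enumerate}
\end{lem}

\begin{proof}
For $f\in[0,1]^V$ and $z>0$,
\[
\int\frac z{z+\lambda}\,\nu_f(\dif\lambda)
=\max_g\big\{2\langle f,g\rangle-\|g\|_2^2-\mathcal C(g)/z\big\}.
\]
In the first case the quadratic part converges to a positive definite form, so
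the maximum converges to that of the limit for $f|_U$. In the second case it
decreases to the maximum over $g$ constant on $U$. This is the maximum of the
limit for $f$ averaged over $U$. The functions $z/(z+\lambda)$ span a dense
subspace of $C_0[0,\infty)$, and $\nu_f$ has mass at most $1$. So
$\langle f,e^{-tL}f\rangle-\mu(f)^2$ converges. It is a quadratic polynomial in
$f$, so the convergence is uniform on $[0,1]^V$, and its maximum $\hg(t)$
converges too.
\end{proof}

\begin{proof}[Construction of the example in Theorem~\ref{thm:pm}]
\emph{Step 1: a finite pair with ordered forms.} Let $\Lambda_i:=i!$ and
$\ell(s):=\sup_i(\Lambda_i-\Lambda_i^2/s)_+$. Then
$I_0(\Lambda_i^2)\ge\Lambda_i$. For large $i$ and $s\le\Lambda_i\cosh^2\tau$,
the terms of index greater than $i$ vanish, so
$\ell(s)\le\Lambda_{i-1}+(\Lambda_i-\Lambda_i^2/s)_+$. Taking
$\lambda=1/(\Lambda_i\cosh^2\tau)$ as in Example~\ref{ex:tanh}, we get
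\[
I(\tau\Lambda_i^2)\le\Lambda_{i-1}+\Lambda_i\tanh\tau .
\]
Apply Theorem~\ref{thm:opt} and Remark~\ref{rem:finite} with $t=\Lambda_i^2$
and $n=\lceil\tau t/2\rceil$, and note that $\hg_B(\tau t)\ge\gamma_B(n)$. Take
$\epsilon$ and $a$ small, and then $i$ large. For any $\chi>\tanh\tau$ and
$b>0$, this gives kernels $B,S$ on $U=\{-M,\dots,M\}$ and a time $t$ such that
\begin{equation}\label{eq:block}
\mu_0>1-b,\qquad\frac{\log\hg_B(\tau t)}{\log\hg_S(t)}<\chi .
\end{equation}

\emph{Step 2: a finite pair with ordered conductances.} We route the edges of
$S$ along $B$, in the spirit of the path method \cite{DS}. We describe the
positive side; the negative side is its mirror image. Replace each edge
$\{0,y\}$ of $S$ by a path $0=(y,0),(y,1),\dots,(y,y)=y$ with new interior
vertices. Give its $x$th edge the conductance
\[
w_{y,x}:=\kappa c_y\,r^{x-y}\sum_{j=0}^{y-1}r^j<(1-r)\,c_x\,r^{y-x}.
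\]
Then $\sum_{x=1}^y1/w_{y,x}=1/(\kappa c_y)$ and $\sum_{y=x}^Mw_{y,x}<c_x$. For
$1\le x\le M$ add a \emph{hub} $o_x$, and put $o_0:=0$. Join $o_x$ to each
$(y,x)$, $x\le y\le M$, with conductance $K$. Join it to $o_{x-1}$ with
conductance $c_x-\sum_{y=x}^Mw_{y,x}$. Call this network $\mathcal N$. Let
$\tilde{\mathcal N}$ be obtained from it by multiplying the conductance of each
edge that meets a hub by $\xi\in(0,1)$.

As $K\to\infty$, the vertices $(y,x)$ and $o_x$ are shorted to $x$, so the
trace form of $\mathcal N$ on $U$ converges to $\calE(B,\cdot)$. For fixed $K$
and $\xi\to0$, the trace form of $\tilde{\mathcal N}$ converges to
$\calE(S,\cdot)$ by the series law. Give each new vertex a mass $\iota$, taken
from $0$. Choose $K$ large, then $\xi$ small, then $\iota$ small. By
Lemma~\ref{lem:limit}(1), the inequalities \eqref{eq:block} hold for
$(\mathcal N,\tilde{\mathcal N})$ in place of $(B,S)$. We call such a pair a
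\emph{block}.

\emph{Step 3: joining blocks.} We choose blocks
$(\mathcal N_k,\tilde{\mathcal N}_k)$ inductively. Block $k$ has
$\chi=\tanh\tau+1/k$, time $t_k$, factor $\xi_k$, and mass $m_k\le2^{-k-1}$
outside $0$. Identify the vertices $0$ of all blocks, and give this point the
remaining mass. Divide the conductances of block $k$ by a large number $D_k$.
If the $D_k$ are large enough, the two resulting networks define irreducible
kernels $P$ and $\tilde P$ with holding probabilities at least $1/2$. These are
positive, and reversible for the same probability $\pi$. Let $P^{(k)}$ and
$\tilde P^{(k)}$ be built in the same way from the first $k$ blocks, and put
$n_k:=\lfloor D_kt_k/2\rfloor$.

Let $D_k\to\infty$, with the earlier choices fixed. On the time scale $D_k$,
Lemma~\ref{lem:limit}(2) contracts the first $k-1$ blocks to the point $0$.
Also $(1-\lambda)^{2n}-e^{-u\lambda}\to0$ uniformly in $\lambda\in[0,1]$ when
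$u\sim2n\to\infty$. Hence
\[
\gamma_{P^{(k)}}(\lfloor\tau n_k\rfloor)\to\hg_{\mathcal N_k}(\tau t_k),\qquad
\gamma_{\tilde P^{(k)}}(n_k)\to\hg_{\tilde{\mathcal N}_k}(t_k)>0 .
\]
We may therefore fix $D_k$ such that $n_k>n_{k-1}$ and
\begin{equation}\label{eq:stage}
\frac{\log\gamma_{P^{(k)}}(\lfloor\tau n_k\rfloor)}
{\log\gamma_{\tilde P^{(k)}}(n_k)}<\tanh\tau+\frac1k,\qquad
-\log\gamma_{\tilde P^{(k)}}(n_k)<\frac{n_k}k .
\end{equation}

Adding the later blocks changes the stationary law, and the transition law from
$0$, by $O(\sum_{i>k}m_i)$ in total variation. It changes no other transition
from the first $k$ blocks. For a stationary reversible chain,
$\gamma(n)=\sup_{0\le f\le1}\operatorname{Cov}(f(X_0),f(X_{2n}))$, so
$\gamma(n)$ changes by $O(n\sum_{i>k}m_i)$. We choose the later masses so small
that \eqref{eq:stage} also holds for $P$ and $\tilde P$, for every $k$.

The sequence $-\log\gamma_{\tilde P}(n)$ tends to infinity by ergodicity. It is
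nonnegative and concave, being an infimum of concave sequences by the spectral
theorem. So the second inequality in \eqref{eq:stage} shows that $\tilde P$ is
subgeometric. The first shows that the lower limit in \eqref{eq:pm} is at most
$\tanh\tau$.

\emph{Step 4: identification.} Since $P$ is $\pi$-reversible, it is the
Metropolis--Hastings kernel with proposal $q=P$ and $\mathfrak r\equiv1$. Let
$\xi(x):=\xi_k$ at the hubs of block $k$, and $\xi(x):=1$ elsewhere. Let $Q_x$
put mass $\xi(x)$ at $1/\xi(x)$ and the rest at $0$. Then $\tilde\pi$ is carried
by the points $(x,1/\xi(x))$. For $y\ne x$, the pseudo-marginal chain moves from
$x$ to $y$ with probability
\[
P(x,y)\,\xi(y)\Big\{1\wedge\frac{\xi(x)}{\xi(y)}\Big\}
=P(x,y)\,\{\xi(x)\wedge\xi(y)\}=\tilde P(x,y).\qedhere
\]
\end{proof}

\end{document}
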